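# The Worst-Case Collapse of Gallager's $E_0$ Function under Polarization of Generalized Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—For binary-input channels, a polar transformation never lowers the average of Gallager's function $E_0(\rho,\cdot)$, $\rho>0$. Sakai and Iwata proved the same for their generalized erasure channels when the input alphabet size $q$ is a prime power. This study determines how low the average can fall without the prime-power assumption. Fix $\rho>0$, put $\theta=1-\log_3 2\approx0.369$, and consider generalized erasure channels with $E_0\ge E$, where $E$ is large. The infimum of the average over all such channels, all alphabet sizes and all numbers of steps is $\theta\ln E+O(1)$. If $q$ has at most $k\ge2$ distinct prime factors, the infimum has order $(E/k)^\theta+\ln E$. For arbitrary channels over $\mathbb Z/q\mathbb Z$ with $E_0\ge(\rho/2)\ln q$, the infimum lies between $(\ln q)^{0.24}$ and $(\ln q)^{0.37}$ for every large $q$, primes included. The exact exponent in this last case is left open.

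## I. Introduction

Polar codes [3] grew out of attempts to raise the cutoff rate. Massey [8] observed that splitting a quaternary erasure channel into two binary ones increases the total cutoff rate. Arıkan [2] obtained further gains by combining copies of a channel before splitting it. Alsan and Telatar [1] then showed that every binary-input discrete memoryless channel (DMC) $W$ satisfies

$$E_0(\rho,W^0)+E_0(\rho,W^1)\ge 2E_0(\rho,W)\qquad(\rho\ge0),\tag{1}$$

where $W^0,W^1$ are its polar transforms and the inputs are uniform. Thus the average of $E_0$ over the virtual channels never decreases. The case $\rho=1$ is the cutoff rate.

Over a composite alphabet, polarization is in general multilevel [9]–[11]. Sakai and Iwata [12] introduced a channel $V$ that reveals its input modulo a random divisor of $q$. They found an exact recursion for its polar transforms, and proved (1) for $V$ when $q$ is a prime power. Sakai, Iwata and Fujisaki [13] later obtained the limiting proportions of the polarization levels of $V$ for every $q$. Such limit theorems imply that, for a fixed channel, the average of $E_0$ tends to $\rho$ times the symmetric capacity, so any loss is temporary. They do not bound the loss at finite depth. Arıkan [2] remarked that $E_0$ can fail to be additive in either direction for correlated subchannels, and Zheng, Liu and Ling [16] studied binary polarization of a different Rényi entropy that obeys a chain rule. We know of no earlier result on the size of this loss.

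This study finds the worst case for the channels $V$. Fix $\rho>0$ and start from a channel with $E_0\ge E$, where $E$ is large. The lowest value that the average can reach depends on the number $\omega(q)$ of distinct prime factors of $q$:

| Restriction on $q$ | Lowest possible average |
|---|---|
| $\omega(q)=1$ | $E$, by [12] |
| $\omega(q)\le k$, where $k\ge2$ | of order $(E/k)^\theta+\ln E$ |
| none | $\theta\ln E+O(1)$ |

Here $\theta=1-\log_32$, and the alphabet size and the number of steps are chosen depending on $E$. Theorem 1 gives the examples, and Theorem 2 gives matching lower bounds for every $V$ at every depth. In particular, two prime factors are enough for polarization to remove all but a vanishing fraction of the cutoff rate. Theorem 3 treats arbitrary channels whose $E_0$ is proportional to $\ln q$. It shows that a polynomial collapse occurs over every large alphabet, and that no worse than a polynomial collapse is possible. Its upper and lower exponents do not match.

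## II. Preliminaries

### A. Channel parameters

All channels have input alphabet $\mathbb Z_q=\mathbb Z/q\mathbb Z$ with $q\ge2$, a uniform input, and a finite output alphabet. Let $I(W)$ be the symmetric capacity of $W$ in nats, and let $P(x\mid y)$ be the posterior distribution. For $\rho>-1$, Gallager's function is given by

$$e^{-E_0(\rho,W)}=\sum_y\Big(\sum_x\frac1qW(y\mid x)^{\frac1{1+\rho}}\Big)^{1+\rho}=q^{-\rho}\,\mathbb E\Big[\Big(\sum_xP(x\mid Y)^{\frac1{1+\rho}}\Big)^{1+\rho}\Big].\tag{2}$$

The symmetric capacity of order $\alpha=1/(1+\rho)$ used in [12] is $I_\alpha(W)=E_0(\rho,W)/\rho$.

On $\rho\ge0$, the function $E_0$ is nondecreasing and concave, vanishes at $0$, and is at most $\rho I(W)$ [6, Theorem 5.6.3]. For $\rho>0$ it does not increase under degradation, that is, under processing of the output. Unless stated otherwise, $\rho>0$ is fixed and we write $E_0(W)$.

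### B. Polar transformations and the average of $E_0$

Fix a unit $\gamma$ of $\mathbb Z_q$. As in [12], put

$$W^1(y_1,y_2,u_1\mid u_2)=\frac1qW(y_1\mid u_1+\gamma u_2)\,W(y_2\mid u_2),\qquad W^0(y_1,y_2\mid u_1)=\sum_{u_2}W^1(y_1,y_2,u_1\mid u_2).$$

For a binary word $b=b_1\cdots b_n$, let $W^b=(\cdots(W^{b_1})\cdots)^{b_n}$. We write $N=2^n$, and $1^j$ for a word of $j$ ones. The quantity of interest is

$$\bar E_n(W)=\frac1N\sum_{b\in\{0,1\}^n}E_0(W^b).$$

Both transformations preserve degradation, and $I(W^0)+I(W^1)=2I(W)$. Since $W$ is degraded with respect to $W^1$,

$$E_0(W^{1^n})\ge E_0(W).\tag{3}$$

Put $\beta=\log_2(3/2)$ and $\theta=1-\log_32$. Then

$$N^\beta=(3/2)^n,\qquad\beta(1-\theta)=\theta,\qquad\theta(1+\beta)=\beta .$$

**Lemma 1.** *Suppose that a function $f$ from words to $[0,\infty]$ satisfies $f(b0)\le f(b)$ and $f(b1)\le2f(b)$. Then*

$$\frac1N\sum_{b\in\{0,1\}^n\setminus\{1^n\}}f(b)\le\frac{N^\beta}3\sum_{j=0}^{n-1}3^{-j}f(1^j0).$$

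*Proof of Lemma 1:* The words of length $n$ that begin with $1^j0$ contribute at most $3^{n-j-1}f(1^j0)$ to the sum. ∎

### C. Generalized erasure channels

**Definition 1** ([12, Definition 2]). Let $D$ be a random positive divisor of $q$, independent of the input. The channel $V$ maps the input $x$ to the pair $(D,\ x\bmod D)$.

Define random divisors $D^b$ recursively, starting from $D$. The divisors $D^{b0}$ and $D^{b1}$ are the gcd and the lcm, respectively, of two independent copies of $D^b$.

**Proposition 1** ([12, Theorem 1, Corollary 2 and its proof]). *For every unit $\gamma$, every word $b$ and every $\rho>-1$,*

$$E_0(\rho,V^b)=-\ln\mathbb E\big[(D^b)^{-\rho}\big].\tag{4}$$

*If $q$ is a prime power, then $V$ satisfies the inequality in (1), and $\bar E_n(V)$ is nondecreasing in $n$.*

In particular, $\bar E_n(V)$ does not depend on $\gamma$.

## III. Collapse of the Average for the Channels $V$

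We first check that the prime-power assumption in Proposition 1 is necessary.

**Example 1.** Let $p_1\ne p_2$ be primes dividing $q$. Let $D=p_2$ with probability $t$, and $D=p_1$ otherwise. For $q=6$ this is a case of the senary channel of [11]. Put $g_i=p_i^{-\rho}$ and $G=\mathbb E[D^{-\rho}]$. Then

$$\mathbb E[(D^0)^{-\rho}]=G+t(1-t)(2-g_1-g_2),\qquad\mathbb E[(D^1)^{-\rho}]=G+t(1-t)(2g_1g_2-g_1-g_2).$$

The product of these two numbers is $G^2+2g_1(1-g_1)(1-g_2)\,t+O(t^2)$. Hence, for each nonzero $\rho>-1$, the inequality in (1) fails when $t>0$ is small.

The following theorem shows how large the loss can become after many steps.

**Theorem 1.** *Fix $\rho>0$, and let $E$ be sufficiently large in terms of $\rho$.*

*(a) For each integer $k$ with $2\le k\le E$, there are a channel $V$ with $\omega(q)=k$ and $E_0(V)\ge E$, and an integer $n$, such that*

$$\bar E_n(V)\le17\,(E/k)^\theta+\ln k .$$

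*(b) There are a channel $V$ with $E_0(V)\ge E$, and an integer $n$, such that*

$$\bar E_n(V)\le\theta\ln E+32 .$$

*Proof of Theorem 1:* Let $2\le k\le\lceil E\rceil$ and $0\le\eta\le1/2$. For large $E$, Chebyshev's bounds on the number of primes give distinct primes $p_0,\dots,p_k$ with $E\le\rho\ln p_i\le2E$. Let

$$\Pr(D=p_0)=\eta,\qquad\Pr(D=p_i)=(1-\eta)/k\quad(1\le i\le k).$$

Let $q$ be the product of those primes that have positive probability. By (4), $E_0(V)\ge E$.

Let $\pi^*$ be the largest of these probabilities. The divisor $D^{1^n}$ is the lcm of $N$ independent copies of $D$. It equals a single prime with probability at least $(\pi^*)^N$, so

$$E_0(V^{1^n})\le2E+N\ln(1/\pi^*).\tag{5}$$

For the other words, put $f(b)=-\ln\Pr(D^b=1)$. Then $E_0(V^b)\le f(b)$ by (4). Moreover, $f(b1)=2f(b)$ and $f(b0)\le f(b)$, so Lemma 1 applies.

Let $K=2^j$ and $\psi(x)=\min\{x,x^2\}$. The event $D^{1^j0}=1$ says that two independent samples, each consisting of $K$ copies of $D$, have no prime in common.

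The probability that $p_0$ does not occur in both samples is at least

$$\max\{1-K^2\eta^2,\ (1-\eta)^K\}\ge e^{-4\psi(K\eta)} .$$

Here we use the first term when $K\eta\le1/2$, and the second otherwise.

Now condition on the positions at which $p_0$ occurs. The remaining entries are independent and uniform on $k$ primes, and each sample has at most $K$ of them.

- If $K\le k/2$, the two sets of entries are disjoint with probability at least $(1-K/k)^K\ge e^{-2K^2/k}$.
- If $K>k/2$, split the $k$ primes into two nearly equal parts, and require each sample to stay in its own part. This has probability at least $(2/9)^K\ge e^{-2K}$.

In both cases the probability is at least $e^{-4k\psi(K/k)}$. Therefore

$$f(1^j0)\le4\psi(2^j\eta)+4k\,\psi(2^j/k).\tag{6}$$

For $0\le x\le1$ we have

$$\sum_{j\ge0}3^{-j}\psi(2^jx)\le7x^{1+\beta}.$$

Indeed, every term is at most $x^{1+\beta}$. The terms with $2^jx\le1$ increase with ratio $4/3$, and the others decrease with ratio $2/3$. Combining this estimate with (5), (6) and Lemma 1 gives

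$$\bar E_n(V)\le\frac{2E}N+\ln\frac1{\pi^*}+10N^\beta\big(\eta^{1+\beta}+k^{-\beta}\big).\tag{7}$$

For (a), take $\eta=0$, so that $\pi^*=1/k$. Choose $n$ such that $(E/k)^{1-\theta}\le N/k<2(E/k)^{1-\theta}$. The first and last terms of (7) are then at most $2(E/k)^\theta$ and $15(E/k)^\theta$, respectively.

For (b), take $\eta=E^{-\theta}$ and $k=\lceil E\rceil$, and choose $n$ such that $E\le N<2E$. Since $\pi^*\ge\eta$ and $\eta^{1+\beta}=E^{-\beta}$, the right-hand side of (7) is at most $2+\theta\ln E+30$. ∎

These examples are essentially the worst ones.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. For every $\rho>0$, every channel $V$ with $E=E_0(V)>0$, and every $n\ge0$,*

$$\bar E_n(V)\ge\theta\ln E-C\tag{8}$$

*and*

$$\bar E_n(V)\ge c\,\big(E/\omega(q)\big)^\theta-C.\tag{9}$$

*Proof of Theorem 2:* Put $L=E/2$. Since $\bar E_n\ge0$, we may assume $L\ge1$. Write $\bar E_n(V)=A+B$, where

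$$A=\frac1NE_0(V^{1^n}),\qquad B=\frac1N\sum_{b\ne1^n}E_0(V^b).$$

We will show that $A$ and $B$ cannot both be small.

We first replace $D$ by a random set of controlled weight. For a divisor $d$ of $q$, let $S(d)$ be the set of prime powers $p^j>1$ that divide $d$. Give $p^j$ the weight

$$w(p^j)=\min\{\rho\ln p,\ L\},$$

and extend $w$ additively to sets. Then $w(S(d))\le\rho\ln d$. Also, $w(S(d))\ge L$ whenever $\rho\ln d\ge L$.

If $\rho\ln D<L$, put $X=\emptyset$. Otherwise, put $X=S(d)$, where $d$ is a divisor of $D$ that is minimal subject to $w(S(d))\ge L$. By minimality and by Markov's inequality applied to (4),

$$w(X)\le2L,\qquad\Pr(w(X)<L)\le e^{-L}.\tag{10}$$

Define $X^b$ in the same way as $D^b$, with intersection in place of gcd and union in place of lcm. The natural coupling gives $X^b\subseteq S(D^b)$. Hence

$$E_0(V^b)\ge-\ln\mathbb E\big[e^{-w(X^b)}\big].\tag{11}$$

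Let $\pi_v=\Pr(v\in X)$. For $s\ge0$, define

$$S_s=\{v:2^{-s-1}<\pi_v\le2^{-s}\},\qquad\Lambda_s=w(S_s).$$

The next lemma bounds $E_0(V^b)$ using one such layer, however its elements are correlated. Its sampling argument is in the spirit of [7], and its scalar recursion is the one used in [4].

**Lemma 2.** *Fix $s$. Define numbers $a_b$ by starting from the value $2^{-s-2}$ at the empty word and setting $a_{b1}=2a_b$ and $a_{b0}=a_b-\ln2$. If $a_b\ge\ln4$, then*

$$E_0(V^b)+\ln2\ge\frac{\Lambda_s}{32L}\min\{16L,\ a_b-\ln4\}.$$

*Proof of Lemma 2:* We may assume $\Lambda_s>0$. Put $M=\lceil\Lambda_s/(32L)\rceil$. Call a sequence $v_1,\dots,v_M\in S_s$ *spread* if

$$\Pr(v_i\in X\ \text{and}\ v_1,\dots,v_{i-1}\notin X)\ge2^{-s-2}\qquad\text{for all }i.\tag{12}$$

We claim that every spread sequence satisfies

$$\Pr(v_j\notin X^b\text{ for all }j\in J)\le e^{-|J|a_b}\tag{13}$$

for every word $b$ and every $J\subseteq\{1,\dots,M\}$. The events in (12) are disjoint, so for the empty word the left-hand side is at most $1-|J|2^{-s-2}$. Passing from $b$ to $b1$ squares the probability. To pass from $b$ to $b0$, note that each $v_j$ must be absent from one of the two copies of $X^b$. A union bound over the $2^{|J|}$ assignments gives $(2e^{-a_b})^{|J|}$. This proves (13).

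Next, fix any $v_1,\dots,v_{i-1}\in S_s$ with $i\le M$. Let $F$ be the event that $X$ contains one of them. Then $\Pr(F)\le(M-1)2^{-s}$, and (10) gives

$$\sum_{v\in S_s}w(v)\Pr(v\in X,\ F)\le2L(M-1)2^{-s}.$$

Every choice $v\in S_s$ of $v_i$ that violates (12) has $\Pr(v\in X,F)>2^{-s-2}$. The total weight of these choices is therefore at most $8L(M-1)\le\Lambda_s/4$.

Now draw $v_1,\dots,v_M$ from $S_s$ with probabilities proportional to $w$, independently of each other and of $X^b$. If $w(X^b)\le\Lambda_s/2$, each draw avoids $X^b$ and satisfies (12) with conditional probability at least $1/4$. Comparing with (13), we obtain

$$4^{-M}\Pr\big(w(X^b)\le\Lambda_s/2\big)\le e^{-Ma_b}.$$

Thus $\mathbb E[e^{-w(X^b)}]\le e^{-\Lambda_s/2}+e^{-M(a_b-\ln4)}$, and the lemma follows from (11). ∎

Adding up the layers shows that, when $B$ is small, $X$ usually has substantial weight on rare elements.

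**Lemma 3.** *For $1\le x\le L$, let $H(x)=\{v:\pi_v>x/N\}$. There is an absolute constant $C_1$ such that*

$$\Pr\big(w(X\setminus H(x))<2L/3\big)\le C_1(B+1)\,x^{-\beta}.$$

*Proof of Lemma 3:* By enlarging $C_1$, we may assume $t=\lfloor\log_2x\rfloor\ge6$. Put $m_s=2^{-s}\Lambda_s/L$. Since $H(x)$ is contained in the union of the layers with $s<n-t$,

$$\mathbb E\big[w(X\cap H(x))\big]\le L\sum_{s<n-t}m_s.\tag{14}$$

Fix $s<n-t$, and consider the words $b=1^{s+5}0\,b'$ of length $n$. The suffix $b'$ has length $n-s-6\ge t-5$. Let $\nu$ be the number of ones in $b'$, and let $\nu'$ be the number of ones among its first $t-5$ letters. Put

$$R=\sum_{i:\,b'_i=0}2^{-(\text{number of ones in }b'\text{ before position }i)}.$$

The recursion in Lemma 2 gives $a_b=2^\nu\big(8-(1+R)\ln2\big)$. If $R\le4$, then $a_b-\ln4\ge2^\nu\ge2^{\nu'}$. Since also $2^{\nu'}\le L$, Lemma 2 yields

$$E_0(V^b)+\ln2\ge2^{s-5}m_s\,2^{\nu'}\qquad\text{whenever }R\le4.\tag{15}$$

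Let $Q$ be the distribution of $b'$ under which the letters are independent, the first $t-5$ letters equal one with probability $2/3$, and the rest are fair. Then

$$2^{-(n-s-6)}\,2^{\nu'}=(3/2)^{t-5}Q(b').$$

Under $Q$, for each $r\ge0$, the expected number of zeros preceded by exactly $r$ ones is at most one. So $R$ has mean at most $2$, and $Q(R\le4)\ge1/2$. Summing (15) gives

$$\frac1N\sum_{b':\,R\le4}\big(E_0(V^b)+\ln2\big)\ge2^{-12}(3/2)^{t-5}m_s .$$

The words used for different values of $s$ are distinct, and none of them is $1^n$. Consequently,

$$B+\ln2\ge2^{-12}(3/2)^{t-5}\sum_{s<n-t}m_s .$$

We have $(3/2)^{t+1}\ge x^\beta$. By (14) and Markov's inequality, the probability that $w(X\cap H(x))>L/3$ is at most an absolute constant times $(B+1)x^{-\beta}$. Finally, (10) gives $\Pr(w(X)<L)\le e^{-L}\le x^{-\beta}$. Outside these two events, $w(X\setminus H(x))\ge2L/3$. ∎

The rest of the proof has two parts.

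### A. First part: Inequality (8)

Take $x=L^{1-\theta}$, so that $x^{-\beta}=x/L=L^{-\theta}$. Write $H=H(x)$.

Let $U$ be a fixed set. If $w(X\setminus U)<L/3$, then either $w(X\setminus H)<2L/3$ or $w((X\cap U)\setminus H)>L/3$. The latter weight has mean at most $x\,w(U)/N$. Lemma 3 and Markov's inequality therefore give

$$\Pr\big(w(X\setminus U)<L/3\big)\le L^{-\theta}\Big(C_1(B+1)+\frac{3w(U)}N\Big).\tag{16}$$

Let $X_1,\dots,X_N$ be independent copies of $X$. Put $u_j=w(X_1\cup\dots\cup X_j)$ and $u_0=0$. Since $u_j$ is nondecreasing,

$$u_N\ge\sum_{j=1}^N\xi_j,\qquad\text{where}\quad\xi_j=\frac{u_j-u_{j-1}}2+\frac{u_{j-1}}{2N}.$$

Write $y=u_{j-1}/N$, and apply (16) with $U=X_1\cup\dots\cup X_{j-1}$. This gives

$$\mathbb E\big[e^{-\xi_j}\mid X_1,\dots,X_{j-1}\big]\le e^{-y/2}\Big[L^{-\theta}\big(C_1(B+1)+3y\big)+e^{-L/6}\Big]\le C_2(B+1)L^{-\theta},$$

where $C_2=C_1+9$. The last step uses $ye^{-y/2}\le1$ and $e^{-L/6}\le6L^{-\theta}$. It follows that

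$$\mathbb E[e^{-u_N}]\le\big(C_2(B+1)L^{-\theta}\big)^N.$$

The variable $u_N$ has the law of $w(X^{1^n})$, so (11) yields

$$A\ge\theta\ln L-\ln(B+1)-\ln C_2 .$$

Adding $B\ge\ln(B+1)$ proves (8).

### B. Second part: Inequality (9)

Put $k=\omega(q)$. We may assume $L\ge k$, since otherwise (9) holds for a suitable $C$. Take $x=(L/k)^{1-\theta}$.

If $N\le2kx$, then (3) gives $A\ge E/N\ge(L/k)^\theta$.

Suppose that $N>2kx$. If $X$ contains $p^j$, then it contains $p,\dots,p^{j-1}$ as well. So if $X\not\subseteq H(x)$, then for some prime $p\mid q$ the set $X$ contains the smallest power of $p$ outside $H(x)$. This has probability at most $kx/N<1/2$. Thus $w(X\setminus H(x))=0$ with probability at least $1/2$, and Lemma 3 gives

$$B+1\ge\frac{x^\beta}{2C_1}=\frac{(L/k)^\theta}{2C_1}.$$

Both cases imply (9), and Theorem 2 is proved. ∎

For $k\in\{1,2,\dots,\infty\}$, let $\Phi_k(E)$ be the infimum of $\bar E_n(V)$ over all $n\ge0$, all $q$ with $\omega(q)\le k$, and all channels $V$ over $\mathbb Z_q$ with $E_0(V)\ge E$.

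**Corollary 1.** *There are absolute constants $c',C'>0$ such that, for every $\rho>0$ and every $E$ that is sufficiently large in terms of $\rho$,*

$$\Phi_1(E)=E,\qquad\big|\Phi_\infty(E)-\theta\ln E\big|\le C',$$

*and, for all finite $k\ge2$,*

$$c'\big((E/k)^\theta+\ln E\big)\le\Phi_k(E)\le C'\big((E/k)^\theta+\ln E\big).$$

*Proof of Corollary 1:* Proposition 1 gives $\Phi_1(E)\ge E$. Equality holds at $n=0$, because a suitable distribution of $D$ on $\{1,2^m\}$ has $E_0(V)=E$ when $m$ is large. The estimate for $\Phi_\infty$ follows from Theorem 1(b) and (8). For the remaining lower bound, average (8) and (9). For the remaining upper bound, apply Theorem 1(a) with $\min\{k,\lfloor E\rfloor\}$ primes. ∎

**Remark 1.** The results above concern the orders $0<\alpha<1$. For $1<\alpha\le\infty$, put $\rho^*=1-1/\alpha$. Formula (4), taken in the limit when $\alpha=\infty$, gives

$$\rho^*\big(\ln q-I_\alpha(V)\big)=-\ln\mathbb E\big[(q/D)^{-\rho^*}\big].$$

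The map $d\mapsto q/d$ exchanges gcd and lcm. Therefore Theorems 1 and 2 and Corollary 1 also hold with $\rho^*(\ln q-I_\alpha)$ in place of $E_0$. This determines the worst failure of the inequality in [12, Corollary 2] for $\alpha>1$ as well.

## IV. Collapse of the Average for Arbitrary Channels

In Theorem 1(a) with $k=2$, the value $E_0(V)$ is proportional to $\ln q$, and the average falls to order $(\ln q)^\theta$. We now consider this regime for arbitrary DMCs. Put

$$\theta_0=\frac{\ln(5/4)}{\ln(5/2)}\approx0.2435 .$$

**Theorem 3.** *Fix $\rho>0$ and $0<\delta<1$. Let $q$ be sufficiently large, and let $\gamma$ be any unit of $\mathbb Z_q$.*

*(a) There are a channel $W$ with $E_0(W)\ge(\rho/2)\ln q$, and an integer $n$, such that*

$$\bar E_n(W)\le C(\rho)\,(\ln q)^\theta\ln\ln\ln q ,$$

*where $C(\rho)$ depends only on $\rho$.*

*(b) Every channel $W$ with $E_0(W)\ge\delta\rho\ln q$ satisfies*

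$$\bar E_n(W)\ge(\ln q)^{\theta_0-o(1)}\qquad\text{for all }n\ge0 .$$

*The term $o(1)$ tends to zero as $q\to\infty$, uniformly in $W$, $\gamma$ and $n$.*

*Proof of Theorem 3:* Write $\lambda=\ln q$.

### A. First part: The example

We use the Bhattacharyya parameters of [14],

$$Z_d(W)=\frac1q\sum_{x,y}\sqrt{W(y\mid x)\,W(y\mid x+d)}\qquad(d\in\mathbb Z_q).$$

Let $R_0(W)=E_0(1,W)$. By (2), $e^{-R_0(W)}=q^{-1}\sum_dZ_d(W)$. Moreover,

$$Z_d(W^1)=Z_{\gamma d}(W)\,Z_d(W),\qquad Z_{d_1-\gamma d_2}(W^0)\ge Z_{d_1}(W)\,Z_{d_2}(W).\tag{17}$$

The identity is a direct calculation. The inequality follows from the Cauchy–Schwarz inequality, pairing the term $u_2$ of one sum defining $W^0$ with the term $u_2+d_2$ of the other.

Taking $d_2=0$ gives $R_0(W^0)\le R_0(W)$. The function $d\mapsto Z_d(W)$ is a sum of autocorrelations, so its Fourier coefficients are nonnegative. Parseval's identity then gives

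$$\frac1q\sum_dZ_{\gamma d}Z_d\ge\Big(\frac1q\sum_dZ_d\Big)^2,$$

that is, $R_0(W^1)\le2R_0(W)$. Hence Lemma 1 applies to $f(b)=R_0(W^b)$.

Choose $n$ such that $\lambda^{1-\theta}\le N<2\lambda^{1-\theta}$, and put $M=\lfloor\sqrt q\rfloor$. Let $J$, $\ell$ and $S$ be independent and uniform on $\{0,1\}$, $\{0,\dots,n\}$ and $\{0,\dots,M-1\}$, respectively. Define $W$ by

$$x\longmapsto\big(J,\ \ell,\ x+\gamma^\ell M^JS\big).$$

Every posterior is uniform on $M$ points. Therefore $E_0(W)=\rho\ln(q/M)\ge\rho\lambda/2$.

Put $\zeta=1/(4n+4)$. For every value of $(J,\ell)$ and every integer $0\le a\le M/2$, the outputs carrying that label show that

$$Z_{\gamma^\ell M^Ja}(W)\ge\frac1{2(n+1)}\cdot\frac{M-a}M\ge\zeta .$$

Let $j<n$, and let $0\le a,a'\le M/2$ be integers. By (17), both $Z_{\gamma a}(W^{1^j})$ and $Z_{Ma'}(W^{1^j})$ are at least $\zeta^{2^j}$. A further application of (17) gives

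$$Z_{\gamma(a-Ma')}(W^{1^j0})\ge\zeta^{2^{j+1}}.$$

The elements $\gamma(a-Ma')$ are distinct, and there are at least $M^2/4\ge q/16$ of them. Thus

$$R_0(W^{1^j0})\le2^{j+1}\ln(1/\zeta)+\ln16\le2^{j+2}\ln(1/\zeta).$$

Using Lemma 1 and $R_0(W^{1^n})\le\lambda$, we obtain

$$\frac1N\sum_bR_0(W^b)\le\frac\lambda N+4N^\beta\ln(1/\zeta)\le\lambda^\theta\big(1+6\ln(4n+4)\big).$$

Monotonicity and concavity in $\rho$ give $E_0(\rho,\cdot)\le\max\{1,\rho\}R_0(\cdot)$. Since $n=O(\ln\ln q)$, this proves (a).

### B. Second part: The lower bound

Put $r=\lfloor\frac15\log_{5/2}\lambda\rfloor$ and $K=2^{3r}$. Then $K\to\infty$ and $K\le\sqrt\lambda$. If $n\le5r$, then (3) gives

$$\bar E_n(W)\ge\delta\rho\lambda\,2^{-5r}\ge\delta\rho\lambda^{\theta_0}.$$

Assume from now on that $n>5r$. We need two facts.

**Lemma 4.** *If $b$ is obtained from a word $b^\circ$ by inserting $3r$ ones, then $W^{b^\circ1^{3r}}$ is degraded with respect to $W^b$.*

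This is the exchange rule of the partial order of [5], [15]. We verify it for the present transformation.

*Proof of Lemma 4:* It suffices to show that $U^{01}$ is degraded with respect to $U^{10}$ for every channel $U$. The inserted ones can then be moved to the end, one position at a time. After two steps, the four inputs to $U$ are

$$u_{00}+\gamma u_{01}+\gamma u_{10}+\gamma^2u_{11},\qquad u_{01}+\gamma u_{11},\qquad u_{10}+\gamma u_{11},\qquad u_{11}.$$

Besides the four outputs, $U^{01}$ reveals $u_{00}$, while $U^{10}$ reveals $u_{00}$ and $u_{01}$. The displayed list is symmetric in $u_{01}$ and $u_{10}$. So discarding $u_{01}$ from the output of $U^{10}$ gives a copy of $U^{01}$. ∎

**Lemma 5.** *If $q$ is large and $I(U)\ge\delta\lambda/2$, then $E_0(U^{1^{3r}})\ge\delta K/8$.*

*Proof of Lemma 5:* For an output $y$ of $U$, form the list

$$T(y)=\{x:qP(x\mid y)\ge e^{\delta\lambda/4}\}.$$

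It has at most $qe^{-\delta\lambda/4}$ elements. The information density $\ln(qP(x\mid y))$ is at most $\lambda$ and has mean $I(U)$. Hence the list contains the input with probability at least $\delta/4$.

The channel $U^{1^{3r}}$ uses $K$ copies of $U$, whose inputs are independent and uniform. Each of these inputs is an invertible affine function of the input of $U^{1^{3r}}$, and the function is known to the receiver. Pull the $K$ lists back and take their union. The resulting list has at most $\sigma q$ elements, and it misses the input with probability at most $\tau$, where

$$\sigma=Ke^{-\delta\lambda/4},\qquad\tau=e^{-\delta K/4}.$$

For any probability vector $p$ and any set $T$, Hölder's inequality gives

$$\Big(\sum_{x\in T}p(x)^{1/(1+\rho)}\Big)^{1+\rho}\le|T|^\rho\,p(T).$$

Apply this in (2) to the list and to its complement, and use $(s+t)^{1+\rho}\le2^\rho(s^{1+\rho}+t^{1+\rho})$. We obtain

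$$e^{-E_0(U^{1^{3r}})}\le2^\rho(\sigma^\rho+\tau).$$

Since $K\to\infty$ and $K\le\sqrt\lambda$, the lemma follows. ∎

Put $m=n-3r$, and choose $b^\circ$ uniformly from $\{0,1\}^m$. We have $I(W)\ge\delta\lambda$, and the average symmetric capacity is conserved. Therefore $I(W^{b^\circ})\ge\delta\lambda/2$ with probability at least $\delta/2$.

Let $z$ be the number of zeros in $b^\circ$. By Chebyshev's inequality, the condition

$$n-2z\le3r+2\sqrt{n/\delta}\tag{18}$$

fails with probability at most $\delta/4$.

Now choose $3r$ of the $n$ positions uniformly at random and fill them with ones. Write $b^\circ$ in the remaining positions. Let $Q$ be the law of the resulting word. By Lemmas 4 and 5, there is a set $\mathcal G$ of words with $Q(\mathcal G)\ge\delta/4$ such that every $b\in\mathcal G$ satisfies (18) and $E_0(W^b)\ge\delta K/8$.

For $b\in\mathcal G$ with $z$ zeros,

$$NQ(b)=K\,\frac{\binom{n-z}{3r}}{\binom n{3r}}=\prod_{i=0}^{3r-1}\Big(1+\frac{n-2z-i}{n-i}\Big)\le\prod_{i=0}^{3r-1}\Big(1+\frac{3r-i+2\sqrt{n/\delta}}{n-i}\Big).$$

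Each factor on the right decreases with $n$, so we may replace $n$ by $5r$. With implied constants depending only on $\delta$, Stirling's formula gives

$$NQ(b)\le e^{O(\sqrt r)}\prod_{i=0}^{3r-1}\frac{8r-2i}{5r-i}=e^{O(\sqrt r)}\,K\,\frac{(4r)!\,(2r)!}{r!\,(5r)!}=e^{O(\sqrt r)}\,K\,(4/5)^{5r}.$$

Consequently,

$$\bar E_n(W)\ge\frac{|\mathcal G|}N\cdot\frac{\delta K}8\ge\frac{\delta^2}{32}\,e^{-O(\sqrt r)}\,(5/4)^{5r}=\lambda^{\theta_0-o(1)}.$$

This proves (b), and hence Theorem 3. ∎

## V. Conclusion

For the generalized erasure channels of [12], the average of $E_0$ is guaranteed not to decrease under polarization exactly when $q$ is a prime power. For fixed $\rho>0$ and a large initial value $E$, Theorems 1 and 2 determined the worst case otherwise. It has order $(E/k)^\theta+\ln E$ when at most $k\ge2$ prime factors are allowed, and it is $\theta\ln E+O(1)$ when $q$ is unrestricted.

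Two questions about arbitrary channels remain open. When $E_0\ge(\rho/2)\ln q$, Theorem 3 places the worst-case exponent between $\theta_0\approx0.2435$ and $\theta\approx0.3691$, but does not determine it. Without any relation between $E_0$ and $q$, we have proved a logarithmic lower bound only for the channels $V$, and we do not know whether one holds for every DMC.
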